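\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\title[One neuron on the boundary]{One neuron on the boundary: the curse of dimensionality for two-layer networks in the Dirichlet problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\RR}{\mathcal R}
\newcommand{\HH}{\mathcal H}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\begin{abstract}
We show that two-layer neural networks suffer from the curse of dimensionality for the Laplace equation on every smooth bounded domain, even if the boundary values are given by a single ReLU neuron. The lower bound allows arbitrary activation functions and arbitrarily large weights, and it is explicit in the dimension. On the unit ball we prove matching upper bounds. In particular, the best dimension-independent $L^2$-rate for Barron boundary data and networks of width $m$ is exactly $(\log m)^{-13/4}$, whereas a second hidden layer restores an algebraic rate.
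\end{abstract}

\maketitle

\section{Introduction}

A function in Barron space can be approximated by two-layer neural networks with $m$ neurons at the Monte Carlo rate $m^{-1/2}$, in any dimension. To use this fact for partial differential equations, one has to know whether solutions inherit the property from their data. E and Wojtowytsch \cite{EW20} proposed this as a central question for regularity theory in high dimension: when the data are neural networks, is the solution one as well, and does it need more layers?

For the screened Poisson equation and the heat equation on the whole space, they showed that the solution is again a Barron function. They also observed that the harmonic function on the unit ball with boundary values $\max\{x_1,0\}$ is not a Barron function, and suggested that this might be related to a need for depth.

Lying outside a function space does not by itself make a function hard to approximate. Barron regularity also fails on a half-space, but only by a logarithm, and the Monte Carlo rate essentially survives there \cite{Woj26}. A numerical method is moreover free to use another activation function or very large weights. What matters for computation is therefore the following question: \emph{how many neurons does a two-layer network need to solve a boundary value problem with Barron data?}

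In this article, we show that the half-space is misleading. Let $\Omega$ be any smooth domain inside the unit ball of $\R^d$, $d\ge 3$. Let $u$ be the harmonic extension of any ReLU neuron whose kink crosses $\partial\Omega$ transversally. Then every two-layer network $F$ of width $m$ satisfies
\[
\sup_\Omega|u-F|\ \ge\ (r/d)^{\kappa}\,m^{-\kappa/d},
\]
where $\kappa$ is an absolute constant and $r$ quantifies smoothness and transversality. The same rate is a lower bound in $L^1$. Thus the convergence rate deteriorates like $1/d$, and an accuracy which is only polynomially small in $d/r$ requires $2^d$ neurons. Up to a constant factor in the exponent, a single neuron is no better than H\"older continuous data.

For the example of \cite{EW20}, we determine the complexity for all dimensions simultaneously. Taking the worst case over $d$, the $L^2$-error on the unit ball is of exact order $(\log m)^{-13/4}$ with one hidden layer, and it decays algebraically with two.

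The rest of this section discusses related results and fixes notation. General domains are treated in Section \ref{section general} and the unit ball in Section \ref{section ball}, which ends with some consequences for regularity theory. Two computations are deferred to the appendix.

\subsection{Previous work}

Most regularity results in Barron-type spaces concern the whole space, see e.g.\ \cite{EW20,CLL21,CHYZ26}. Dirichlet data in Barron spaces were studied on half-spaces in \cite{VW24}, and on half-spaces and planar rectangles in \cite{Woj26}. The latter article shows that the solution is generally not Lipschitz continuous, but lies within $\eps$ of a function of Barron norm $O(|\log\eps|)$. It does not give lower bounds on approximability. Depth separation in the form of an energy gap between Barron and Lipschitz functions is considered in \cite{RW26}.

Deep networks are known to solve the Dirichlet problem with polynomial size, provided that the data and the distance to the boundary have efficient network approximations. This was shown for convex domains in \cite{GH20}, and in the uniform norm under an exterior ball condition in \cite{BCL22}.

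Exponential separations between two and three layers go back to \cite{ES16}, see also \cite{Dan17,SES19,VJOB21,SRV24} and, for the Barron norm, \cite{Woj22}. In these works, the target function and often the data distribution can be chosen to suit the proof, and several of them restrict the weights. In our setting, the target is dictated by the equation and the network is unconstrained outside of $\Omega$.

Our tools come from the theory of ridge functions. The use of homogeneous polynomials which vanish at the ridge directions is due to \cite{VK61,LP93}. Worst case lower bounds over Sobolev classes are given in \cite{Mai99}. In the plane, Oskolkov \cite{Osk97,Osk08} reduced the ridge approximation of radial and harmonic functions to quadrature problems. Section \ref{section ball} follows this idea, using Petrushev's decomposition \cite{Pet98}. For radial functions in fixed dimension, ridge approximation is compared with polynomial approximation in \cite{KLM08}.

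Against this background, our contributions are the following.
\begin{enumerate}
\item We replace the failure of Barron regularity by an exponential lower bound on the width. It holds on every smooth domain, for every activation function and without any bound on the weights.
\item On the unit ball, we obtain upper and lower bounds which match up to constant factors in the error and in the logarithm of the width, uniformly in the dimension.
\item We conclude that the Dirichlet problem on the ball needs exactly one hidden layer more than its data to be solved at a dimension-independent algebraic rate.
\end{enumerate}

\subsection{A brief review of Barron functions and ridge sums}

Throughout, $d\ge3$, $\sigma(z)=\max\{z,0\}$, and $B^d$ is the open Euclidean unit ball. The letters $c,C$ denote positive absolute constants which may change from line to line. In particular, they never depend on $d$. The spaces $L^2(B^d)$ and $L^2(S^{d-1})$ carry the uniform \emph{probability} measures.

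The Barron norm $\|f\|_\B$ is the least total variation of a signed measure $\pi$ such that
\[
f(x)=\int_{S^{d-1}\times[-1,1]}\sigma(w\cdot x+b)\d\pi(w,b)\qquad\text{for }|x|\le1 .
\]
On the unit ball, this agrees with the norm of \cite{EW20} up to a factor $2$. We use two standard facts, see \cite{Bar93}.
\begin{enumerate}
\item[(B1)] For every probability measure $\P$ on $\overline{B^d}$, there is a two-layer ReLU network $f_m$ of width $m$, given by a measure $\pi$ of mass at most $\|f\|_\B$, such that $\|f-f_m\|_{L^2(\P)}\le 2\|f\|_\B/\sqrt m$.
\item[(B2)] Let $\Lambda\ge2$ and $0<\eta<1$. A function on a subset of $[-1,1]^2$ whose $C^{0,1/4}$-norm is at most $\Lambda$ lies uniformly within $\eta$ of a two-layer ReLU network whose width and weights are at most $(\Lambda/\eta)^C$.
\end{enumerate}
For (B2), one extends and mollifies the function, applies Barron's Fourier criterion in the plane, and discretizes the representing measure.

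Our lower bounds hold for the much larger class of \emph{ridge sums}
\[
\RR_m=\Big\{x\mapsto\sum_{j=1}^m h_j(w_j\cdot x)\ :\ w_j\in S^{d-1},\ h_j:\R\to\R\text{ Borel and locally bounded}\Big\}.
\]
It contains all two-layer networks of width $m$, even if every neuron has its own activation function.

Finally, let $W_t$ be the Brownian motion with generator $\Delta$ and let $\tau$ be the exit time of $x+W_t$ from $\Omega\subseteq B^d$. The harmonic extension of $g$ is $u(x)=\E\, g(x+W_\tau)$. Since $\E|w\cdot W_\tau|^2=2\,\E\tau\le 1/d$ for unit vectors $w$, we have
\begin{equation}\label{eq trivial}
\sup_\Omega|u-g|\le \|g\|_\B/\sqrt d .
\end{equation}
An obstruction can therefore only appear at accuracies which are small in terms of $d$.

\section{Domains with smooth boundary}\label{section general}

\subsection{A lower bound for a single neuron}

Let $\Omega\subseteq B^d$ be open, $|w|=1$ and $b\in\R$. We consider the solution of
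\begin{equation}\label{eq dirichlet}
-\Delta u=0\quad\text{in }\Omega,\qquad u=\sigma(w\cdot x+b)\quad\text{on }\partial\Omega .
\end{equation}
Set $H=\{x:w\cdot x+b=0\}$ and $\Sigma=H\cap\partial\Omega$. We make two assumptions, with a parameter $0<r\le1$.
\begin{enumerate}
\item[(A1)] For every $y\in\partial\Omega$ there is a unit vector $\nu=\nu(y)$ such that $B_r(y+r\nu)\subseteq\Omega$ and $B_r(y-r\nu)\cap\Omega=\emptyset$.
\item[(A2)] $H$ meets $\Omega$, and $a(y):=\sqrt{1-(w\cdot\nu(y))^2}\ge r$ for all $y\in\Sigma$.
\end{enumerate}

\begin{example}
Every smooth domain satisfies (A1) for small $r$. By Sard's theorem, (A2) holds for every $w$ and almost every $b$ for which $H$ meets $\Omega$, after decreasing $r$. If $\Omega=-\Omega$ is convex and $b=0$, then (A1) implies (A2), since $B_r(0)\subseteq\Omega$ and hence $r\le|\nu(y)\cdot y|\le a(y)$ on $\Sigma$.
\end{example}

\begin{theorem}\label{theorem general}
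There is an absolute constant $\kappa$ with the following property. Assume {\rm(A1)} and {\rm(A2)}, let $u$ solve \eqref{eq dirichlet}, and let $m\ge1$ and $F\in\RR_m$. Then
\begin{align}
\sup_\Omega|u-F|&\ge (r/d)^\kappa\,m^{-\kappa/d},\label{eq sup}\\
\int_\Omega|u-F|\d x&\ge c_{d,r}\,m^{-\kappa/d},\label{eq L1}
\end{align}
where $c_{d,r}>0$ depends only on $d$ and $r$. Assume in addition that $b=0$ and that $\Omega=-\Omega$ is a convex $C^2$-domain whose principal curvatures are at least $r$. Then also
\begin{equation}\label{eq mean}
\frac1{|\Omega|}\int_\Omega|u-F|\d x\ge (r/d)^\kappa\,m^{-\kappa/d}.
\end{equation}
\end{theorem}

In particular, a network with uniform error below $(r/2d)^\kappa$ has more than $2^d$ neurons.

The proof combines two observations. Across a thin plate, a sum of $m$ ridge functions can do no more than a polynomial of degree about $d\,m^{1/(d-2)}$, for most orientations of the plate. On the other hand, $u$ has a singularity of the type $t\log t$ along $\Sigma$. Since $\Sigma$ is a closed hypersurface of $H$, this singularity occurs with every orientation.

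\subsection{Ridge sums on thin plates}

In this subsection, we work in $\R^{d-1}$. The space of homogeneous polynomials of degree $\ell\ge1$ on $\R^{d-1}$ has dimension
\[
N_\ell=\binom{\ell+d-2}{\ell}.
\]

\begin{lemma}\label{lemma polynomial}
For any $v_1,\dots,v_m\in\R^{d-1}$ there is a homogeneous polynomial $p$ of degree $2\ell$ which vanishes at every $v_j$, satisfies $0\le p\le1$ on $S^{d-2}$, and has mean value $\bar p\ge1-m/N_\ell$ on $S^{d-2}$.
\end{lemma}

\begin{proof}
Choose an $L^2(S^{d-2})$-orthonormal basis $q_1,\dots,q_{N_\ell}$ of the homogeneous polynomials of degree $\ell$ such that the first $k\ge N_\ell-m$ elements vanish at all $v_j$. The sum $\sum_{i\le N_\ell}q_i^2$ does not depend on the choice of orthonormal basis. It is therefore rotation-invariant and equals $N_\ell$ on the sphere. Take $p=N_\ell^{-1}\sum_{i\le k}q_i^2$.
\end{proof}

We use $p$ to construct a measure which annihilates the ridge sum exactly. This is the reason why the size of the weights plays no role. Total variation is denoted by $\|\cdot\|$.

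\begin{lemma}\label{lemma plate}
Let $p$ be a homogeneous polynomial of degree $n\ge2$ on $\R^{d-1}$ with $|p|\le1$ on $S^{d-2}$. Let $\theta\in S^{d-2}$ and $T>0$, and write $t=\theta\cdot x$. Then there is a signed measure $\mu$ with $\|\mu\|\le2$, supported in $\{0\le t\le T,\ |x|\le 3n^2d^2T\}$, such that
\begin{enumerate}
\item $\int h(v\cdot x)\d\mu=0$ whenever $p(v)=0$ and $h$ is Borel and locally bounded, and
\item $\int t\d\mu=0$ and $\displaystyle\int t\log t\d\mu=\frac{p(\theta)\,T}{2n(n^2-1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_0$ be the image of the measure $\pi^{-1}\cos(n\phi)\d\phi$ on $[0,\pi]$ under the map $t=T\sin^2(\phi/2)$. Then $\|\mu_0\|\le1$, and $\mu_0$ annihilates polynomials of degree less than $n$. Multiply the series
\[
\log\sin^2(\phi/2)=-2\log2-2\sum_{k\ge1}\frac{\cos k\phi}k
\]
by $\sin^2(\phi/2)=(1-\cos\phi)/2$. The coefficient of $\cos n\phi$ in the product is $1/(n(n^2-1))$, so
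\[
\int t\log t\d\mu_0=\frac{T}{2n(n^2-1)} .
\]
For $j\le n$, let $\mu_j$ be the $j$-fold primitive of $\mu_0$ which vanishes for $t<0$. Due to the vanishing moments, $\mu_j$ is supported in $[0,T]$, and $\|\mu_j\|\le T^j$.

Fix orthonormal coordinates on $\theta^\perp\cong\R^{d-2}$. Let $\chi$ be the $n$-fold convolution power of the uniform distribution on the centered cube of side length $4ndT$. It is supported in the ball of radius $2n^2d^{3/2}T$. Placing each derivative on a different factor gives $\|\partial^\alpha\chi\|\le(2ndT)^{-|\alpha|}$ for $|\alpha|\le n$.

Expand $p(s\theta+\xi)=\sum_{j=0}^ns^{n-j}p_j(\xi)$ for $\xi\perp\theta$, where $p_j$ is homogeneous of degree $j$. By Banach's theorem \cite{Ban38}, a homogeneous polynomial on a Euclidean space has the same norm as its symmetric multilinear form. The entries of that form in an orthonormal basis are thus bounded by $1$, and the absolute values of the coefficients of $p_j$ sum to at most $\binom nj d^j\le(nd)^j$. We define
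\[
\mu=p(\partial)\,(\mu_n\otimes\chi)=\sum_{j=0}^n\mu_j\otimes p_j(\partial)\chi .
\]
Then $\|\mu\|\le\sum_j2^{-j}\le2$, and $\mu$ has the required support.

If $p(v)=0$, the Fourier transform of $\mu$ vanishes on $\R v$. Hence the image of $\mu$ under $x\mapsto v\cdot x$ is zero, which proves (1). The terms with $j\ge1$ annihilate all functions of $t$, and $p_0=p(\theta)$. This proves (2).
\end{proof}

\subsection{The solution near the kink}

We need an expansion of $u$ at points of $\Sigma$ whose constants are polynomial in $d/r$. The starting point is a H\"older estimate, which is proved in the appendix.

\begin{lemma}\label{lemma holder}
Under {\rm(A1)}, the solution of \eqref{eq dirichlet} satisfies $|u(x)-u(x')|\le K\,|x-x'|^{7/8}$ on $\overline\Omega$ with $K=Cd/r$.
\end{lemma}

For $y\in\Sigma$, denote by $\theta(y)=\big(\nu-(w\cdot\nu)w\big)/a\in w^\perp$ the inner unit normal of the section $\Omega\cap H$.

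\begin{lemma}\label{lemma expansion}
Assume {\rm(A1)} and {\rm(A2)}. Let $y\in\Sigma$, $0<L\le(r/4)^3$ and $\delta=L^{4/3}/r$. There is $\beta\in\R$ with the following property. If
\[
x\perp w,\qquad |x|\le L,\qquad t:=\theta(y)\cdot x\ge0,\qquad |z-2\delta\nu(y)|\le\delta,
\]
then $y+x+z\in\Omega$ and
\[
\Big|u(y+x+z)+\frac{a(y)^2}\pi\,t\log t-\beta t\Big|\le C\,(d/r)^3\,L^{7/6}.
\]
\end{lemma}

\begin{proof}
Translate $y$ to the origin, so that the boundary values are $\sigma(w\cdot x)$. Choose coordinates in which $\nu=e_2$ and $w=ae_1+(w\cdot\nu)e_2$. The function
\[
u^*(x)=a\Big[x_1-\frac1\pi\,\mathrm{Im}\big(\zeta\log\zeta\big)\Big],\qquad\zeta=x_1+ix_2,
\]
is harmonic in $\{x_2>0\}$ and equals $\sigma(w\cdot x)$ on $\{x_2=0\}$. It is the half-space solution of \cite{VW24,Woj26}. For $x\perp w$ we have $\zeta=t\,(-w\cdot\nu+ia)$. If also $t\ge0$, then $u^*(x)$ differs from $-\frac{a^2}\pi t\log t$ by a fixed multiple of $t$.

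Let $\rho=L^{2/3}$, so that $\delta=\rho^2/r$ and $3\delta\le L\le\rho/2$. Let $D$ be the half-ball $B_\rho(0)\cap\{x_2>0\}$. Then $\overline D+\delta\nu\subset B_r(r\nu)\subseteq\Omega$, and
\[
v(x)=u(x+\delta\nu)-u^*(x)
\]
is harmonic in $D$ and continuous on $\overline D$. Since $u(0)=0$, Lemma \ref{lemma holder} gives $|v|\le CK\rho^{7/8}$ on $\overline D$.

If $x$ lies in the flat part of $\partial D$, then $x-\delta\nu\in B_r(-r\nu)$. The segment from $x-\delta\nu$ to $x+\delta\nu$ therefore contains a point of $\partial\Omega$. The boundary value at this point is within $\delta$ of $u^*(x)$. Hence $|v|\le CK\delta^{7/8}$ on the flat part.

Extend the values of $v$ from the curved part of $\partial D$ to a function on $\partial B_\rho(0)$ which is odd in $x_2$, and let $\tilde v$ be its Poisson integral. The rim of $D$ has harmonic measure zero, so $|v-\tilde v|\le CK\delta^{7/8}$ in $D$. Applying the interior gradient estimate twice, we find that the second directional derivatives of $\tilde v$ are bounded by $(4d/\rho)^2\sup|\tilde v|$ on $B_{\rho/2}(0)$. As $\tilde v$ is odd in $x_2$, it follows that
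\[
|v(x)-\partial_2\tilde v(0)\,x_2|\le CK\big(\delta^{7/8}+d^2\rho^{-9/8}L^2\big)\le C(d/r)^3L^{7/6}
\]
for $x\in\overline D$ with $|x|\le L$. For $x\perp w$, we have $x_2=at$.

Finally, $\nu\cdot(x+z)\ge\delta$ and $|x+z|^2\le4L^2<2r\delta$, so $x+z\in B_r(r\nu)\subseteq\Omega$. The claim follows since $|u(x+z)-u(x+\delta\nu)|\le K(2\delta)^{7/8}$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem \ref{theorem general}]
\emph{Step 1: Choice of boundary points.} Let $F=\sum_{j\le m}h_j(w_j\cdot x)$ and set
\[
\ell=\big\lceil d\,r^{-3}(4m)^{1/(d-2)}\big\rceil,\qquad n=2\ell\le10\,d\,r^{-3}m^{3/d}.
\]
Then $N_\ell\ge(\ell/d)^{d-2}\ge4m\,r^{-3(d-2)}$. Apply Lemma \ref{lemma polynomial} to the projections of the $w_j$ onto $w^\perp\cong\R^{d-1}$. By Markov's inequality, the set $\{p<1/2\}$ occupies at most the fraction $\frac12r^{3(d-2)}$ of $S^{d-2}$.

At a point $y\in\Sigma$, the two balls in (A1) intersect $H$ in balls of radius $ra(y)\ge r^2$. Thus $\Omega\cap H$ has the boundary $\Sigma$ in $H$ and satisfies (A1) there with the parameter $r^2$. For $y,y'\in\Sigma$, this implies
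\begin{equation}\label{eq geometry}
|\theta(y)\cdot(y'-y)|\le\frac{|y-y'|^2}{2r^2},\qquad|\theta(y)-\theta(y')|\le\frac{|y-y'|}{r^2}.
\end{equation}
The first inequality holds since $y'$ lies in neither ball at $y$. The second follows by adding the two inequalities $|y-y'\pm r^2(\theta(y)+\theta(y'))|^2\ge4r^4$, which state that interior and exterior balls are disjoint.

The map $\theta:\Sigma\to S^{d-2}$ is onto, as one sees by minimizing linear functions over the closure of $\Omega\cap H$. It is also $r^{-2}$-Lipschitz. Consequently, the set $\Sigma_p=\{y\in\Sigma:p(\theta(y))\ge1/2\}$ has Hausdorff measure
\begin{equation}\label{eq good set}
\HH^{d-2}(\Sigma_p)\ge\tfrac12\,r^{2(d-2)}\,\HH^{d-2}(S^{d-2})>0 .
\end{equation}

\emph{Step 2: The uniform bound.} For a small absolute constant $c_0$, set
\[
L=\Big(\frac{c_0\,r^5}{n^5d^6}\Big)^6,\qquad T=\frac{L}{6n^2d^3},\qquad\delta=\frac{L^{4/3}}r .
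\]
Fix $y\in\Sigma_p$, and let $\mu$ be the measure on $w^\perp$ given by Lemma \ref{lemma plate} for $\theta=\theta(y)$. It is supported in $\{|x|\le L/(2d)\}$. Let $Z$ be the set of all $z=z'+z''$ such that
\[
z'\perp w,\theta,\quad|z'|\le L/2,\qquad z''\in\operatorname{span}\{w,\theta\},\quad|z''-2\delta\nu(y)|\le\delta .
\]
For $z\in Z$, the measure $\mu$ annihilates $F(y+z+\cdot)$. Lemma \ref{lemma expansion}, applied to $x+z'$ and $z''$, now yields
\begin{equation}\label{eq local}
\int|u-F|(y+z+x)\d|\mu|(x)\ \ge\ \frac{r^2T}{4\pi n^3}-C(d/r)^3L^{7/6}\ \ge\ \frac{r^2T}{8\pi n^3}=:\Gamma,
\end{equation}
if $c_0$ is small enough. All points in this integral lie in $\Omega$, so $\sup_\Omega|u-F|\ge\Gamma/2$. Both $\Gamma$ and $\delta$ are at least $(r/(nd))^C$. The bound on $n$ gives \eqref{eq sup}.

\emph{Step 3: The integral bound.} Let $\omega$ be the volume of the unit ball in $\R^{d-2}$, so that $|Z|=\pi\delta^2\omega\,(L/2)^{d-2}$. Since $3\delta\le L/(2d)$, the points in \eqref{eq local} lie within distance $L'=(1+2/d)L/2$ of $y$. Integrating over $z\in Z$, we get
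\begin{equation}\label{eq local integral}
\int_{\Omega\cap\{|x-y|\le L'\}}|u-F|\d x\ge\Gamma\,\delta^2\,\omega\,(L/2)^{d-2}\qquad\text{for all }y\in\Sigma_p .
\end{equation}
Fix $x\in\R^d$ and consider points $y_0,y,y'$ in the set $\Sigma(x)=\{y\in\Sigma:|x-y|\le L'\}$. By \eqref{eq geometry},
\[
|\theta(y_0)\cdot(y-y')|\le3L'r^{-2}|y-y'|\le|y-y'|/d .
\]
The projection along $\theta(y_0)$ thus maps $\Sigma(x)$ into a $(d-2)$-dimensional ball of radius $L'$, and its inverse is $(1-1/d)^{-1}$-Lipschitz. Hence $\HH^{d-2}(\Sigma(x))\le C\omega\,(L/2)^{d-2}$. We integrate \eqref{eq local integral} over $\Sigma_p$ and use Fubini's theorem to obtain
\begin{equation}\label{eq global}
\int_\Omega|u-F|\d x\ge c\,\Gamma\,\delta^2\,\HH^{d-2}(\Sigma_p).
\end{equation}
Together with \eqref{eq good set}, this proves \eqref{eq L1}.

\emph{Step 4: Convex domains.} Under the additional assumptions, the principal curvatures of $\Sigma$ in $H$ are at least $r$ by Meusnier's theorem. So $\theta$ is a bijection with Jacobian at least $r^{d-2}$. By Step 1,
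\[
\HH^{d-2}(\Sigma\setminus\Sigma_p)\le\tfrac12\,r^{2(d-2)}\,\HH^{d-2}(S^{d-2})\le\HH^{d-2}(\Sigma_p).
\]
The divergence theorem for the vector field $x$ gives $\HH^{d-2}(\Sigma)\ge\HH^{d-1}(\Omega\cap H)$. By Brunn's theorem, the central section is the largest section parallel to $H$, so $\HH^{d-1}(\Omega\cap H)\ge|\Omega|/2$. Thus $\HH^{d-2}(\Sigma_p)\ge|\Omega|/4$, and \eqref{eq mean} follows from \eqref{eq global}.
\end{proof}

\begin{remark}
We did not optimize $\kappa$, but the order $1/d$ of the exponent is correct. A polynomial of degree $n$ is a sum of $(n+1)^{d-1}$ ridge functions. By Lemma \ref{lemma holder} and Jackson's theorem, there is thus $F\in\RR_m$ with $\sup_\Omega|u-F|\le(d/r)^Cm^{-7/(8d)}$.
\end{remark}

\begin{remark}\label{remark smooth}
The counterexample in \cite{EW20} relies on the kink of $\sigma$. Exponential width does not. Set $\eta=\frac12(r/2d)^\kappa$ and replace $\sigma$ in the boundary values by the analytic function $\eta\log(1+e^{z/\eta})$. By the maximum principle, the solution changes by at most $\eta$. It is smooth if $\Omega$ is, but $2^d$ neurons still leave a uniform error of at least $\eta$.
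\end{remark}

\begin{remark}
Homogeneous boundary conditions do not help either. For $j\in\{-1,0,1\}$, let $v_j$ solve $-\Delta v_j=\sigma(w\cdot x+b+j\eta)$ with $v_j=0$ on $\partial\Omega$. Let $\sigma_\eta$ be the convolution of $\sigma$ with the hat function $\eta^{-2}\sigma(\eta-|z|)$. Then
\[
\sigma_\eta(w\cdot x+b)+\eta^{-2}(v_{-1}-2v_0+v_1)
\]
is harmonic and lies within $\eta$ of $u$. If each $v_j$ is uniformly within $\eta^3$ of $\RR_m$, then $u$ is within $5\eta$ of $\RR_{3m+1}$. This is impossible for $\eta=\frac16(r/d)^\kappa(4m)^{-\kappa/d}$.
\end{remark}

\section{On the optimal rate in the unit ball}\label{section ball}

\subsection{Matching upper and lower bounds}

We now take $\Omega=B^d$ and denote the harmonic extension of $g$ by $u_g$. For integers $\ell\ge1$, define
\[
\eps_{d,\ell}=\frac{d^{3/4}}{\ell^2\,(d+\ell)^2},\qquad M_{d,\ell}=\binom{d+\ell}\ell .
\]
Note that $N_\ell\le M_{d,\ell}\le N_\ell^3$.

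\begin{theorem}\label{theorem ball}
There are absolute constants $c,C,C_1>0$ such that the following holds for all $d\ge3$ and $\ell\ge1$.
\begin{enumerate}
\item If $g(x)=\sigma(x_1)$ and $m\le N_\ell/4$, then $\|u_g-F\|_{L^2(B^d)}\ge c\,\eps_{d,\ell}$ for every $F\in\RR_m$.
\item If $\|g\|_\B\le1$ and $m\ge M_{d,\ell}^{C_1}$, then $\|u_g-F\|_{L^2(B^d)}\le C\,\eps_{d,\ell}$ for some two-layer ReLU network $F$ of width $m$.
\end{enumerate}
\end{theorem}

Thus polynomial width reaches an accuracy of order $d^{-5/4}$ and no better. For fixed $0<\beta<2$, the accuracy $d^{-5/4-\beta}$ costs $\exp(\Theta(d^{\beta/2}\log d))$ neurons. The width becomes exponential in $d$ at an accuracy of order $d^{-13/4}$.

\subsection{Harmonic functions with axial symmetry}

We recall the ridge decomposition of $L^2(B^d)$ from \cite{Pet98}, which is valid for $d\ge2$. Let $\mathcal P_n\subset L^2(S^{d-1})$ be the space of homogeneous polynomials of degree $n$. Denote its dimension by $D_n$ and its reproducing kernel by $K_n$. Let $U_n$ be the Gegenbauer polynomial $C_n^{d/2}$, normalized such that $x\mapsto U_n(\xi\cdot x)$ has norm one in $L^2(B^d)$ for $|\xi|=1$. This function is orthogonal to all polynomials of lower degree. With $\A_nf(\xi)=\langle f,U_n(\xi\cdot x)\rangle_{L^2(B^d)}$, we have
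\begin{equation}\label{eq petrushev}
\big\langle U_n(\xi\cdot x),U_n(\xi'\cdot x)\big\rangle_{L^2(B^d)}=\frac{K_n(\xi,\xi')}{D_n},\qquad
\|f\|^2_{L^2(B^d)}=\sum_{n\ge0}D_n\|\A_nf\|^2_{L^2(S^{d-1})} .
\end{equation}

Write $x=(x_1,\hat x)$. Let $X_\ell$ be the closed subspace of $L^2(B^d)$ which consists of the functions $\sum_{j<\ell}a_j(x_1)|\hat x|^{2j}$. The next lemma shows that ridge sums with fewer than $N_\ell/2$ terms are essentially no better than this linear space.

\begin{lemma}\label{lemma axial}
Let $u\in L^2(B^d)$ be a harmonic function which depends only on $x_1$ and $|\hat x|$. Let $u=\sum_nu_n$ be its expansion into homogeneous harmonic polynomials, and set
\[
E_\ell(u)^2=\sum_{n\ge2\ell}\gamma_{n,\ell}\,\|u_n\|^2_{L^2(B^d)},\qquad
\gamma_{n,\ell}=\prod_{j=0}^{2\ell-1}\frac{n-j}{n+d-2+j}.
\]
Then $\dist(u,X_\ell)\le E_\ell(u)$, and every $F\in\RR_m$ satisfies
\[
\|u-F\|^2_{L^2(B^d)}\ge\Big(1-\frac m{N_\ell}\Big)E_\ell(u)^2 .
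\]
\end{lemma}

\begin{proof}
Norms and inner products without a subscript are taken in $L^2(S^{d-1})$, and $t=\xi_1$. Let $Z_n(t)$ be the monic orthogonal polynomial of degree $n$ for the weight $(1-t^2)^\alpha$ with $\alpha=(d-3)/2$. This is the zonal spherical harmonic of degree $n$.

The polynomial $u_n$ is orthogonal to all polynomials of lower degree, so $\A_nu=\A_nu_n$. By the Funk--Hecke formula, $\A_nu$ is a multiple of $Z_n$. By \eqref{eq petrushev}, $D_n\|\A_nu\|^2=\|u_n\|^2_{L^2(B^d)}$.

\emph{An extremal problem.} Let $n\ge2\ell$. If $Q$ is a polynomial of degree at most $n-2\ell$, then $\langle Z_n,(1-t^2)^\ell Q\rangle$ equals $\pm\|Z_n\|^2$ times the coefficient of $t^{n-2\ell}$ in $Q$. The quotient
\begin{equation}\label{eq extremal}
\frac{\langle Z_n,(1-t^2)^\ell Q\rangle^2}{\|Z_n\|^2\,\|(1-t^2)^\ell Q\|^2}
\end{equation}
is therefore maximized by the monic orthogonal polynomial $Q^*$ of degree $n-2\ell$ for the weight $(1-t^2)^{\alpha+2\ell}$. The maximum is $h(n,\alpha)/h(n-2\ell,\alpha+2\ell)$, where
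\[
h(n,\alpha)=n!\,\Gamma(n+2\alpha+1)\cdot\frac{2^{2n+2\alpha+1}\,\Gamma(n+\alpha+1)^2}{\Gamma(2n+2\alpha+1)\,\Gamma(2n+2\alpha+2)}
\]
is the squared norm of the monic orthogonal polynomial \cite[Chapter IV]{Sze75}. The fraction depends only on $n+\alpha$ and cancels. So the maximum of \eqref{eq extremal} is $\gamma_{n,\ell}$.

\emph{The lower bound.} Let $F=\sum_jh_j(w_j\cdot x)$ and assume $m<N_\ell$. Expanding each $h_j$ in the polynomials $U_k$, we see from \eqref{eq petrushev} that $\A_nF$ is a linear combination of the functions $K_n(w_j,\cdot)$. Let $p$ be given by Lemma \ref{lemma polynomial} for $\hat w_1,\dots,\hat w_m$, and set $f(\xi)=p(\hat\xi)\,Q^*(\xi_1)$. Since $Q^*$ has the parity of $n$, we have $f\in\mathcal P_n$. It vanishes at all $w_j$, so $f\perp\A_nF$. Averaging over the direction of $\hat\xi$ and using that $p^2\le p$ on $S^{d-2}$, we find
\[
\langle Z_n,f\rangle=\bar p\,\langle Z_n,(1-t^2)^\ell Q^*\rangle,\qquad\|f\|^2\le\bar p\,\|(1-t^2)^\ell Q^*\|^2 .
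\]
It follows that
\[
\|\A_n(u-F)\|^2\ge\frac{\langle\A_nu,f\rangle^2}{\|f\|^2}\ge\bar p\,\gamma_{n,\ell}\,\|\A_nu\|^2 .
\]
Multiply by $D_n$ and sum over $n\ge 2\ell$.

\emph{The upper bound.} Let $\Delta_S$ be the Laplace--Beltrami operator in $\xi$. For $n\ge 0$ and $j<\ell$, define $v_{n,j}(x)=\Delta_S^j\,U_n(\xi\cdot x)|_{\xi=e_1}$. This polynomial is axially symmetric and has degree at most $2j$ in $\hat x$, so it lies in $X_\ell$. Furthermore, $\A_kv_{n,j}=0$ for $k\ne n$, and $D_n\langle\A_nv_{n,j},f\rangle=\Delta_S^jf(e_1)$ for all $f\in\mathcal P_n$.

Choose a linear combination $v_n$ of the $v_{n,j}$ which minimizes the norm of $f_n=\A_n(u_n-v_n)$. Then $f_n\in\mathcal P_n$ is a polynomial in $t$, and $\Delta_S^jf_n(e_1)=0$ for $j<\ell$. Since
\[
\Delta_S(1-t)^i=i(2i+d-3)(1-t)^{i-1}+O\big((1-t)^i\big),
\]
$f_n$ vanishes to order $\ell$ at $t=1$. By parity, it is divisible by $(1-t^2)^\ell$. In particular, $f_n=0$ for $n<2\ell$. For $n\ge2\ell$, the extremal problem gives
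\[
\|f_n\|^2=\langle\A_nu,f_n\rangle\le\gamma_{n,\ell}^{1/2}\,\|\A_nu\|\,\|f_n\| .
\]
By \eqref{eq petrushev}, the function $\sum_nv_n\in X_\ell$ lies within $E_\ell(u)$ of $u$.
\end{proof}

The $j$-th factor of $\gamma_{n,\ell}$ equals $1-\frac{d-2+2j}{n+d-2+j}$, and the numerators $d-2+2j$ sum to $2\ell(d+2\ell-3)$. Hence
\begin{equation}\label{eq gamma}
\gamma_{n,\ell}\ge\frac12\quad\text{if }n\ge8\ell(d+\ell),\qquad
\gamma_{n,\ell}\le\exp\Big(-\frac{\ell(d+\ell)}{3n}\Big)\quad\text{if }n\ge\max\{d,2\ell\}.
\end{equation}

\begin{example}
Take $\ell=d$, so that $N_\ell\ge2^{d-2}$, and let $u$ be the axially symmetric homogeneous harmonic polynomial of degree $16d^2$. Its boundary values are a single ridge function. Nevertheless, every sum of at most $2^{d-4}$ ridge functions has a relative $L^2$-error of at least $\sqrt{3/8}>0.6$.
\end{example}

For a neuron, $E_\ell$ can be evaluated by a direct calculation, which we give in the appendix.

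\begin{lemma}\label{lemma coefficients}
Let $g(x)=\sigma(x_1+b)$ with $|b|\le1$. Then $E_\ell(u_g)\le C\eps_{d,\ell}$. If $b=0$, then also $E_\ell(u_g)\ge c\,\eps_{d,\ell}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{theorem ball}]
The first claim follows from Lemmas \ref{lemma axial} and \ref{lemma coefficients}.

For the second, write $M=M_{d,\ell}\ge d+\ell$ and $\eta=M^{-4}\le\eps_{d,\ell}$. By (B1), it suffices to find a function of Barron norm at most $M^C$ within $C\eps_{d,\ell}$ of $u_g$. By linearity, convexity and rotation invariance, we may assume that $g(x)=\sigma(x_1+b)$. Let $v$ be the orthogonal projection of $u=u_g$ onto $X_\ell$. We know that $\|u-v\|_{L^2(B^d)}\le C\eps_{d,\ell}$, and we now write $v$ as an average of functions of two variables.

Denote by $\tilde U_k$ and $\tilde D_k$ the objects in \eqref{eq petrushev} for the ball $B^{d-1}$. Let $\theta$ be uniformly distributed on $S^{d-2}$. The kernel of even degree reproduces constants, so by \eqref{eq petrushev} the radial polynomials
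\[
q_j(y)=\tilde D_{2j}^{1/2}\;\E_\theta\,\tilde U_{2j}(\theta\cdot y)
\]
are orthonormal in $L^2(B^{d-1})$. The projection onto $X_\ell$ acts on each slice $\{x_1=s\}$ separately. Setting $R(s)=\sqrt{1-s^2}$ and $b_j(s)=\langle u(s,R(s)\,\cdot),q_j\rangle_{L^2(B^{d-1})}$, we obtain
\[
v(x)=\E_\theta\,V(x_1,\theta\cdot\hat x),\qquad V(s,t)=\sum_{j<\ell}b_j(s)\,\tilde D_{2j}^{1/2}\,\tilde U_{2j}\big(t/R(s)\big).
\]

We have $|u|\le2$. By Lemma \ref{lemma holder}, the $b_j$ have $C^{0,1/4}$-norm at most $Cd$. The maximum of $\tilde U_{2j}^2$ on $[-1,1]$ is the dimension of the space of spherical harmonics of degree $2j$ on $S^d$. Like $\tilde D_{2j}$, this is at most $\binom{d+2\ell}{d}\le M^2$. By Markov's inequality for polynomials, $|\tilde U_{2j}'|\le4\ell^2M$.

Let $\chi(s)=\min\{1,\sigma(R(s)/\eta-1)\}$. By the preceding bounds, $\chi V$ has $C^{0,1/4}$-norm at most $M^C$ on the unit disc. The slices on which $\chi\ne1$ have total probability at most $4\eta^2$, and the mean square of $v$ on each slice is at most $4$. Hence $\|v-\chi v\|_{L^2(B^d)}\le4\eta$.

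By (B2), there is a planar network $\Phi$ within $\eta$ of $\chi V$ whose width and weights are at most $M^C$. The function $\E_\theta\,\Phi(x_1,\theta\cdot\hat x)$ has Barron norm at most $M^C$ and lies within $5\eta$ of $v$.
\end{proof}

\begin{remark}
For fixed $d$ and $g=\sigma(x_1)$, the lower bound is of order $m^{-4/(d-2)}$. General ridge sums achieve $m^{-4/(d-1)}$, so the constant $4$ is sharp as $d\to\infty$. Indeed, let $z_1,\dots,z_m$ be unisolvent for the polynomials of degree at most $2\ell$ on $\R^{d-1}$, so that $m\le(2\ell+1)^{d-1}$. For $|\alpha|\le2\ell$ and smooth $h$, a suitable linear combination of the functions $\eta^{-|\alpha|}h(x_1+\eta\,z_i\cdot\hat x)$ converges to $h^{(|\alpha|)}(x_1)\,\hat x^\alpha$ as $\eta\to0$. Thus $X_\ell$ lies in the closure of $\RR_m$.
\end{remark}

\subsection{Dimension-independent rates with one and two hidden layers}

Let $\mathcal N_{k,m}$ be the class of ReLU networks with at most $k$ hidden layers and at most $m$ neurons in total. The best rate which holds uniformly in the dimension is
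\[
\mathcal E_k(m)=\sup_{d\ge3}\ \sup_{\|g\|_\B\le1}\ \inf_{F\in\mathcal N_{k,m}}\|u_g-F\|_{L^2(B^d)} .
\]
For the data $g$ themselves, the corresponding quantity is at most $2m^{-1/2}$.

\begin{theorem}\label{theorem rates}
For all $m\ge2$,
\[
c\,(\log m)^{-13/4}\le\mathcal E_1(m)\le C\,(\log m)^{-13/4},\qquad\mathcal E_2(m)\le C\,m^{-c}.
\]
The lower bound holds already for $g=\sigma(x_1)$, and also with $\RR_m$ in place of $\mathcal N_{1,m}$.
\end{theorem}

\begin{proof}
For the lower bound, apply Theorem \ref{theorem ball} with $\ell=d=\lceil\log_2m\rceil+4$. Then $N_\ell\ge4m$ and $\eps_{d,d}=\frac14d^{-13/4}$.

For the upper bound on $\mathcal E_1$, we first claim that
\[
\log M_{d,\ell}\le C\,\eps_{d,\ell}^{-4/13}.
\]
If $\ell\le d$, this holds since $\log M_{d,\ell}\le\ell\log(2ed/\ell)\le C\ell^{8/13}d^{5/13}$ and $\eps_{d,\ell}^{-1}\ge\ell^2d^{5/4}$. If $\ell\ge d$, it holds since $\log M_{d,\ell}\le2\ell$ and $\eps_{d,\ell}^{-1}\ge\ell^{13/4}$.

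If $m\ge(d+1)^{C_1}$, choose the largest $\ell$ such that $M_{d,\ell}^{C_1}\le m$. As $M_{d,\ell+1}\le M_{d,\ell}^2$, we have $\log m\le2C_1\log M_{d,\ell}$. Hence $\eps_{d,\ell}\le C(\log m)^{-13/4}$, and Theorem \ref{theorem ball} applies. If $m<(d+1)^{C_1}$, then \eqref{eq trivial} and (B1) give the error $d^{-1/2}+2m^{-1/2}\le Cm^{-c}$.

For two hidden layers, we show that $\eps^{-C}$ neurons achieve the error $C\eps$ for $0<\eps<1/2$. If $d\ge\eps^{-2}$, this follows again from \eqref{eq trivial} and (B1), so assume $d<\eps^{-2}$. Harmonic extension is a contraction from $L^2(S^{d-1})$ to $L^2(B^d)$. By (B1), it thus suffices to treat each of $\lceil\eps^{-2}\rceil$ neurons $\sigma(w\cdot x+b)$ separately.

We use the reduction to two variables suggested in \cite{EW20}. The harmonic extension of a neuron has the form $\psi(w\cdot x,|x|^2)$. By Lemma \ref{lemma holder}, $\psi$ has $C^{0,1/4}$-norm at most $Cd$. By (B2), it lies within $\eps$ of a network whose width and Lipschitz constant are at most $\eps^{-C}$. This network forms the second hidden layer. The first one computes $w\cdot x=\sigma(w\cdot x+1)-1$ exactly. It also approximates $|x|^2=\sum_ix_i^2$ to the required accuracy $\eps^C$ by piecewise linear interpolation in each coordinate, which takes polynomially many neurons in $1/\eps$.
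\end{proof}

\subsection{Consequences for regularity theory}

One might have hoped to repair the counterexample of \cite{EW20} by enlarging Barron space slightly, as is possible on a half-space, or by changing the activation function. Theorem \ref{theorem general} excludes every such attempt. If a function space on a smooth domain contains the harmonic extensions of single ReLU neurons, then two-layer networks cannot approximate its elements at a rate better than $m^{-\kappa/d}$. The statement concerns the ansatz class only. It therefore applies to every method built on such networks, whatever the loss function and the training algorithm.

The geometric reason is that the normals of a smooth closed surface fill the whole sphere, while $m$ ridge directions can serve only a small part of it. Flat boundaries have few normals, and our argument says nothing about them. This is consistent with the positive results of \cite{VW24,Woj26}. For curved boundaries, a dimension-independent theory has to let the solution be deeper than the data, and on the ball one additional layer is enough.

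We have not determined the best constant $\kappa$ for general domains. On the ball in a fixed dimension, the exact exponent for ridge sums lies between $4/(d-1)$ and $4/(d-2)$ and remains open.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lemma holder}]
Write $g=\sigma(w\cdot x+b)$. By the maximum principle for $u(\cdot+z)-u$ on $\Omega\cap(\Omega-z)$, it suffices to compare a point $x\in\Omega$ with a point $y\in\partial\Omega$. Since the oscillation of $u$ is at most $2$, we may assume that $s=|x-y|\le1$. By the Burkholder--Davis--Gundy inequality,
\[
|u(x)-g(y)|\le s+\E|w\cdot W_\tau|\le s+C\,\E\sqrt\tau .
\]
Let $\varphi$ be the distance from the exterior ball at $y$. Then $\varphi(x)\le s$, and $|\nabla\varphi|=1$ and $\Delta\varphi\le d/r$ in $\Omega$. For $k\ge2d/r$, it follows that $\Delta e^{-k\varphi}\ge\frac{k^2}2e^{-k\varphi}$. So $\exp(-k\varphi(x+W_t)-k^2t/2)$ is a bounded submartingale up to time $\tau$, and $\E\,e^{-k^2\tau/2}\ge e^{-ks}$. By Markov's inequality, $\P(\tau>k^{-2})\le3ks$.

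Since $\E\tau\le1$ for every starting point, the Markov property also gives $\E\tau^4\le24$. Altogether,
\[
\P(\sqrt\tau>t)\le\min\Big\{1,\ 3s\Big(\frac1t+\frac{2d}r\Big),\ \frac{24}{t^8}\Big\}.
\]
We integrate the three bounds over $(0,s)$, $(s,s^{-1/8})$ and $(s^{-1/8},\infty)$ respectively and obtain $\E\sqrt\tau\le C(d/r)\,s^{7/8}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma coefficients}]
The first coordinate on $S^{d-1}$ has a density $\varrho(t)$ proportional to $(1-t^2)^{(d-3)/2}$, with $c\sqrt d\le\varrho(0)=\max\varrho\le C\sqrt d$. Let $P_n$ be the orthonormal polynomials for $\varrho$, and let $g_n=\int\sigma(t+b)P_n\varrho\d t$. Then
\[
\|u_n\|^2_{L^2(B^d)}=\frac d{d+2n}\,g_n^2 .
\]
Set $\tilde\varrho=(1-t^2)^2\varrho$ and $\Lambda_n=n(n-1)(n+d-2)(n+d-1)$. Applying the Gegenbauer differential equation twice gives $(\tilde\varrho P_n'')''=\Lambda_n\varrho P_n$. Hence the polynomials $\tilde P_n=\Lambda_n^{-1/2}P_n''$ with $n\ge2$ are orthonormal for $\tilde\varrho$. Whenever $h''$ is a finite measure, we have
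\begin{equation}\label{eq parts}
\int h\,P_n\,\varrho\d t=\Lambda_n^{-1/2}\int h''\,\tilde P_n\,\tilde\varrho\d t .
\end{equation}
We abbreviate $s=\ell(d+\ell)$, so that $\eps_{d,\ell}^2=d^{3/2}s^{-4}$.

\emph{The lower bound.} For $b=0$, \eqref{eq parts} gives $g_n^2=\Lambda_n^{-1}\varrho(0)^2\tilde P_n(0)^2$. Let $n=2j+2$ and $\lambda=(d+2)/2$. The formulas for the norm of $C_{2j}^\lambda$ and for its value at zero \cite[Chapter IV]{Sze75} yield
\[
\varrho(0)\,\tilde P_n(0)^2=\frac{(2j+\lambda)\,\Gamma(j+\lambda)\,\Gamma(j+\frac12)}{\pi\,\Gamma(j+\lambda+\frac12)\,\Gamma(j+1)}\ge\frac{2j+\lambda}{\pi\sqrt{(j+\lambda)(j+\frac12)}}\ge\frac1\pi ,
\]
where we used $\Gamma(z+\frac12)\le\sqrt z\,\Gamma(z)$. Thus $\|u_n\|^2_{L^2(B^d)}\ge c\,d^{3/2}n^{-5}$ for even $n\ge d$. Summing over even $n\ge8s$ and using \eqref{eq gamma}, we get $E_\ell(u_g)^2\ge c\,d^{3/2}s^{-4}$.

\emph{The upper bound.} Let $h$ be the average of $\sigma(\cdot+b)$ over shifts in $[-\eta,\eta]$. Then
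\[
\int\big(h-\sigma(\cdot+b)\big)^2\varrho\d t\le C\sqrt d\,\eta^3,\qquad\int(h'')^2\tilde\varrho\d t\le C\sqrt d/\eta .
\]
For $k\ge2$, choose $\eta=(k(k+d))^{-1/2}$. By \eqref{eq parts} and Bessel's inequality, $\sum_{n\ge k}g_n^2\le C\sqrt d\,(k(k+d))^{-3/2}$. Therefore
\[
\sum_{n\ge k}\|u_n\|^2_{L^2(B^d)}\le\begin{cases}C\,d^{-1}k^{-3/2}&\text{if }2\le k\le d,\\ C\,d^{3/2}k^{-4}&\text{if }k\ge d.\end{cases}
\]
We split the sum defining $E_\ell(u_g)^2$ into dyadic blocks $k\le n<2k$. By \eqref{eq gamma}, the terms with $n\ge d$ contribute at most
\[
C\sum_{k=d,2d,4d,\dots}d^{3/2}k^{-4}e^{-s/(6k)}\le C\,d^{3/2}s^{-4}.
\]
For $2\ell\le n<d$, we have $\gamma_{n,\ell}\le\big(\frac n{n+d-2}\big)^{2\ell}\le(n/d)^2(3/4)^{2\ell-2}$. These terms contribute at most
\[
C\,(3/4)^{2\ell}\sum_{k=2,4,8,\dots;\ k<d}d^{-3}k^{1/2}\le C\,(3/4)^{2\ell}d^{-5/2}\le C\,d^{3/2}s^{-4},
\]
since $s\le2d\ell^2$.
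\end{proof}

\end{document}
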